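# Asymptotics of Marginal Gap-Time Estimators under Competing Risks: A Proof by Conditioning on the Censoring Times

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Li (2014) used inverse probability of censoring weighting (IPCW) to estimate the cumulative incidence, survival and cumulative cause-specific hazard functions of a gap time between recurrent events. The main theorem of that work gives uniform strong consistency, weak convergence and bootstrap validity. Most of its proof deals with the dependence created by the estimated weights. We avoid this dependence by conditioning on the censoring times. Each weighted average is then a sum of independent terms, and with high probability its conditional mean is exactly the target function. The same holds for a bootstrap sample if we also condition on the resampling counts. The theorem follows from Doob's inequality and finite-dimensional central limit theorems, with the usual delta method for the plug-in estimators. The estimated censoring distribution is never expanded, and its limit law is never used. A separate truncation argument extends the theorem to unbounded weights.

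***Keywords***: Bootstrap; Competing risks; Conditional independence; Gap times; Inverse probability of censoring weighting; Weak convergence

# Chapter 1 Introduction

## 1.1 Motivation

A dialysis patient may suffer shunt thrombosis repeatedly, and each episode is either acute or non-acute. For such data Li (2014) developed estimators that describe the waiting time to the $j$th episode, together with its type, without modeling the dependence between episodes. The estimators are simple averages, but their large sample theory draws on a long list of martingale and empirical process results. We show that this list can be replaced by one feature of the data: every subject's censoring time is known.

## 1.2 Quantities of Interest

Let $0=Y_0<Y_1<Y_2<\cdots$ be the event times of a subject, $\Delta_j\in\{1,2\}$ the type of the $j$th event, and $T_j=Y_j-Y_{j-1}$. Write $X=(Y_j,\Delta_j)_{j\ge1}$ for the whole history and $\mu$ for its law. We fix a stage $j$ and omit it from the names of the functions

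$$F_k(t)=\Pr(T_j\le t,\ \Delta_j=k),\qquad k=1,2, \tag{1}$$

$$S(t)=\Pr(T_j>t), \tag{2}$$

$$\Lambda_k(t)=\int_{(0,t]}\frac{F_k(du)}{S(u-)}. \tag{3}$$

Throughout, $t$ ranges over a finite interval $[0,\tau]$, and $\|\cdot\|$ is the supremum norm.

## 1.3 Observed Data and the Challenge for Asymptotic Theory

The censoring time $C\ge0$ is independent of $X$. We observe $C$ along with $\tilde Y_j=Y_j\wedge C$, $\tilde T_j=\tilde Y_j-\tilde Y_{j-1}$ and $\tilde\Delta_j=\Delta_jI(Y_j\le C)$. The sample comes from independent copies $(X_i,C_i)$, $i=1,\dots,n$. Put

$$G(y)=\Pr(C>y),\qquad \hat G(y)=n^{-1}\sum_{i=1}^n I(C_i>y). \tag{4}$$

Every term of an IPCW average contains $1/\hat G$, so the terms are dependent. One cannot just replace $\hat G$ by $G$, because this changes the limiting variance. However, $\hat G$ involves only $C_1,\dots,C_n$, and fixing these leaves the histories independent with their law unchanged.

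## 1.4 Outline of the Paper

Chapter 2 describes earlier arguments and the ideas we borrow. Chapter 3 recalls the estimators and proves the identity on which the proof rests. Chapter 4 states the results, and Chapter 5 concludes. Appendix A proves Li's theorem. Appendix B proves the extension to unbounded weights and is not used in Appendix A.

# Chapter 2 Literature Review

## 2.1 Asymptotic Theory for Estimated Censoring Weights

Wang & Wells (1998) and Lin et al. (1999) applied the IPCW technique of Robins & Rotnitzky (1992) to successive gap times. Li (2014) allowed several event types. There are two standard ways to account for the estimated weights.

The first expands $1/\hat G$ and inserts a martingale representation of $\hat G-G$. Li follows this route. Controlling the resulting stochastic integral takes the uniform strong law and functional central limit theorem of Pollard (1990), several checks of manageability, an almost sure representation, and a convergence lemma of Bilias et al. (1997). The bootstrap is then referred to the bootstrap theorem for Donsker classes.

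The second differentiates the estimator as a functional of the empirical distribution. See Gill (1989) for the method and Overgaard (2024) for a recent IPCW treatment. For gap times this route requires a limit theorem for a two-parameter empirical process jointly with $\hat G$, its bootstrap version, and differentiability of the weighting map. Both routes isolate a first-order contribution from $\hat G-G$ and bound a remainder. Our argument has no such contribution to compute.

## 2.2 Analysis with Known Censoring Times

The closest precedents for our identity are the reduced-sample estimator discussed by Kaplan & Meier (1958) and the estimator of the mean number of recurrences studied by Lawless & Nadeau (1995). Each divides by the number of subjects whose observation window covers a given time, and is therefore unbiased when the windows are fixed. Known censoring times also simplify marginal regression (Fine & Gray, 1999; Scheike et al., 2026).

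The cancellation behind Lemma 1 is thus classical. Our contribution is to use it for gap times, to observe that it survives resampling, and to obtain the whole theorem from it. Lemma 2 is a standard type of symmetrization bound for weighted empirical processes; compare Marcus & Zinn (1984). The final delta-method step, in Appendix A.3, follows Li.

# Chapter 3 The Nonparametric Marginal Estimators

## 3.1 Estimation of the Incidence, Survival and Hazard Functions

A fraction with zero denominator is read as zero. With Li's numbering, the estimators are

$$\hat F_k(t)=n^{-1}\sum_{i=1}^n\frac{I(\tilde T_{ij}\le t,\ \tilde\Delta_{ij}=k)}{\hat G(\tilde Y_{ij}-)}, \tag{5}$$

$$\hat S_a(t)=1-\hat F_1(t)-\hat F_2(t), \tag{6a}$$

$$\hat S_b(t)=n^{-1}\sum_{i=1}^n\frac{I(\tilde T_{ij}>t)}{\hat G(\tilde Y_{i,j-1}+t)}, \tag{6b}$$

$$\hat S_c(t)=\prod_{0<u\le t}\left\{1-\frac{(\hat F_1+\hat F_2)(du)}{\hat S_b(u-)}\right\}, \tag{6c}$$

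$$\hat S_d(t)=n^{-1}\sum_{i=1}^n\frac{I(\tilde T_{ij}>t,\ \tilde\Delta_{ij}\ne0)}{\hat G(\tilde Y_{ij}-)}, \tag{6d}$$

$$\hat\Lambda_k(t)=\int_{(0,t]}\frac{\hat F_k(du)}{\hat S(u-)},\qquad \hat S\in\{\hat S_a,\hat S_b,\hat S_c,\hat S_d\}. \tag{7}$$

The left limits let us allow arbitrary ties. In Li's setting $T_j$ is continuous and $\Pr(Y_j=C)=0$, and these formulas agree almost surely with the original ones.

## 3.2 A Common Form for the Sample and the Bootstrap

The estimators (5), (6b) and (6d) each combine an indicator $f_t(X)$ of the event of interest with an indicator $d_t(X,C)$ that follow-up is long enough to see it. Set $g_t(x)=E\,d_t(x,C)$.

| Estimator | $f_t(X)$ | $d_t(X,C)$ | $g_t(X)$ |
|---|---|---|---|
| $\hat F_k$ | $I(T_j\le t,\Delta_j=k)$ | $I(C\ge Y_j)$ | $G(Y_j-)$ |
| $\hat S_b$ | $I(T_j>t)$ | $I(C>Y_{j-1}+t)$ | $G(Y_{j-1}+t)$ |
| $\hat S_d$ | $I(T_j>t)$ | $I(C\ge Y_j)$ | $G(Y_j-)$ |

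More generally, we allow either form of $d$ and any measurable $f$ for which $t\mapsto f_t(x)$ is the right-continuous indicator of an interval, possibly empty.

Let $W=(W_1,\dots,W_n)$ count how often each subject is used. For the original sample, $W\equiv1$. For a bootstrap sample, $W$ is multinomial$(n;1/n,\dots,1/n)$ and independent of all $(X_i,C_i)$. In both cases $EW_i^2\le2$ and $EW_i^4\le15$, since all factorial moments are at most one. Define

$$\hat g_t(x)=n^{-1}\sum_{i=1}^nW_i\,d_t(x,C_i),$$

$$\hat h_i(t)=\frac{f_t(X_i)\,d_t(X_i,C_i)}{\hat g_t(X_i)},\qquad h_i(t)=\frac{f_t(X_i)\,d_t(X_i,C_i)}{g_t(X_i)}.$$

The *IPCW average* and its target are

$$\hat\theta^W(t)=n^{-1}\sum_{i=1}^nW_i\hat h_i(t),\qquad \theta(t)=Eh_1(t)=\int f_t\,I(g_t>0)\,d\mu. \tag{8}$$

For $W\equiv1$ this is the estimator $\hat\theta$ in the table. For multinomial $W$ it is the bootstrap version $\hat\theta^*$, with $\hat G$ recomputed from the resample.

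## 3.3 Conditioning on the Censoring Times

Let $\mathcal C$ be the $\sigma$-field generated by $C_1,\dots,C_n$ and $W$.

**Lemma 1.** *Given $\mathcal C$, the processes $\hat h_1,\dots,\hat h_n$ are independent, and*

$$E\{\hat\theta^W(t)\mid\mathcal C\}=\int f_t\,I(\hat g_t>0)\,d\mu. \tag{9}$$

*Proof.* Given $\mathcal C$, the function $\hat g$ is fixed and the $X_i$ are independent with law $\mu$. So $\hat h_i$ is a function of $X_i$ alone, and

$$E\{\hat\theta^W(t)\mid\mathcal C\}=\int f_t(x)\,\frac{n^{-1}\sum_iW_i\,d_t(x,C_i)}{\hat g_t(x)}\,\mu(dx).$$

The numerator of the fraction is $\hat g_t(x)$. ∎

# Chapter 4 Asymptotic Theory and Bootstrap Inference

## 4.1 Uniform Consistency, Weak Convergence and Bootstrap Validity

We work in the space $D[0,\tau]$ of right-continuous functions with left limits, under the supremum norm. Let $BL_1$ be the set of real functions on this space that are bounded by one and 1-Lipschitz. Let $E_W$ denote expectation over the resampling. We use two regularity conditions.

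(R1) There is $\gamma>0$ such that, almost surely, $g_t(X)\ge\gamma$ for every $t\le\tau$ with $f_t(X)=1$.

(R2) $\Pr(T_j\ge\tau)>0$.

**Theorem 1** (Li, 2014, Section 4.1 and Appendix A). *Let $\hat\vartheta$ be any estimator in (5)–(7), $\hat\vartheta^*$ its bootstrap version, and $\vartheta$ the corresponding function in (1)–(3). Assume (R1) for the IPCW averages from which $\hat\vartheta$ is built. For (6c) and (7), also assume (R2). Then:*

*(i) $\|\hat\vartheta-\vartheta\|\to0$ almost surely;*

*(ii) $n^{1/2}(\hat\vartheta-\vartheta)$ converges weakly to a tight mean-zero Gaussian process $Z$;*

*(iii) in outer probability,*

$$\sup_{\varphi\in BL_1}\left|E_W\,\varphi\{n^{1/2}(\hat\vartheta^*-\hat\vartheta)\}-E\varphi(Z)\right|\to0.$$

*These statements hold jointly for any finite collection of estimators, causes and stages.*

For an IPCW average, the proof shows that $Z$ has the covariance function of

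$$\psi_i=h_i-E(h_i\mid C_i). \tag{10}$$

This displays the familiar gain from estimating the weights: the part of $h_i$ explained by the censoring time is removed.

## 4.2 The Identifiable Range

Li states the theorem on the identifiable range and assumes $\Pr(C\ge\tau_c)>0$ for a constant $\tau_c$. The range is not defined there, but the proof represents the weights by integrals over $[0,\tau_c]$, so they must be evaluated within that window. Condition (R1) makes this explicit. It holds with $\gamma=\Pr(C\ge\tau_c)$ if, almost surely,

- for $\hat F_k$: $Y_j\le\tau_c$ whenever $T_j\le\tau$ and $\Delta_j=k$;
- for $\hat S_b$: $Y_{j-1}+(T_j\wedge\tau)<\tau_c$;
- for $\hat S_d$: $Y_j\le\tau_c$.

Condition (R2) is Li's Condition (b). It gives $\Lambda_k(\tau)<\infty$, which is Condition (c). Condition (d) is not needed separately.

The restriction to an identifiable range cannot be omitted. Take independent unit exponential gaps, causes assigned by fair coin tosses, and $C\equiv1$. Li's Conditions (a)–(d) hold at stage 2 with $\tau_c=1$ and $\tau_1=\tau_2=1/4$. Yet for every $t>0$, the strong law gives

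$$\hat F_k(t)\to\Pr(T_2\le t,\ \Delta_2=k,\ Y_2\le1)<F_k(t).$$

## 4.3 Extension to Unbounded Weights

The next result covers both weights that are unbounded and times outside the identifiable range.

**Theorem 2.** *Any finite collection of IPCW averages with $E\|h_1\|^2<\infty$ satisfies (i)–(iii) jointly, with the targets $\theta$ in (8). So do the estimators (6a), (6c) and (7) built from them, with targets given by the same functionals of the $\theta$'s, provided that the target of each denominator is positive at $\tau-$.*

If $g_t(X)>0$ whenever $f_t(X)=1$, these targets are (1)–(3). In that case Theorem 1 holds with (R1) replaced by the moment condition. For $\hat F_k$ the condition reads

$$E\left\{\frac{I(T_j\le\tau,\ \Delta_j=k)}{G(Y_j-)}\right\}<\infty,$$

which says exactly that the estimator with known $G$ has finite variance.

If instead the study ends at $\tau_c$, so that $C\le\tau_c$ and $\Pr(C=\tau_c)>0$, then $h_1$ is bounded. The moment condition then holds for every $\tau$.

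# Chapter 5 Conclusions

Given the censoring times and the resampling counts, an IPCW average has independent terms and the explicit mean (9). One argument therefore covers the three weighted averages and their bootstrap versions, including (6b), whose weight varies with $t$. It allows ties and yields the influence function (10) directly. The argument relies on every censoring time being observed, and we make no claim for Kaplan–Meier weights computed from incompletely observed censoring times.

# APPENDIX

## Appendix A Proof of Theorem 1

### Appendix A.1 A Maximal Inequality

**Lemma 2.** *Let $\xi_1,\dots,\xi_n$ be independent right-continuous processes on an interval containing its left endpoint $a$. Let $v_i$ be $|\xi_i(a)|$ plus the total variation of $\xi_i$. If $p\in\{2,4\}$ and all $Ev_i^p<\infty$, then for an absolute constant $K$,*

$$E\Big\|\sum_i(\xi_i-E\xi_i)\Big\|^p\le K\,E\Big(\sum_iv_i^2\Big)^{p/2}.$$

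*Proof.* By Jensen's inequality, replacing each $E\xi_i$ by an independent copy of $\xi_i$ can only increase the left side. The differences are symmetric, so the left side is at most $2^pE\|\sum_i\epsilon_i\xi_i\|^p$, where the $\epsilon_i$ are independent random signs.

Now fix the paths and discard those with $v_i=0$. Write $\xi_i(t)=m_i([a,t])$ for a signed measure $m_i$. Draw $U_i$ independently from $|m_i|/v_i$, and let $s_i=\pm1$ be the value of $dm_i/d|m_i|$ at $U_i$. Then $\xi_i(t)=E_U\{s_iv_iI(U_i\le t)\}$, and Jensen's inequality gives

$$E_\epsilon\Big\|\sum_i\epsilon_i\xi_i\Big\|^p\le E_UE_\epsilon\sup_t\Big|\sum_{i:\,U_i\le t}\epsilon_is_iv_i\Big|^p.$$

With the indices listed in increasing order of $U_i$, the inner sums are partial sums of independent centered variables. Doob's inequality bounds the right side by $4E_\epsilon|\sum_i\epsilon_iv_i|^p\le12(\sum_iv_i^2)^{p/2}$. ∎

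Each path of $h_i$ or $\hat h_i$ is nonnegative and right-continuous. It is nondecreasing on an interval and zero outside it, so it rises and then falls at most once. Hence its value of $v_i$ is at most twice its supremum, and its variation on any subinterval is at most twice its oscillation there.

### Appendix A.2 Proof for Asymptotic Properties of $\hat F_k$, $\hat S_b$ and $\hat S_d$

Consider an IPCW average satisfying (R1), so that $\theta(t)=Ef_t(X)$. Let $W$ be of either kind, and put $\hat G^W(y)=n^{-1}\sum_iW_iI(C_i>y)$.

Lemma 2, applied to $I(C_i\le y)$, gives $E\|\hat G-G\|^4\le Kn^{-2}$ for every $G$. In particular it applies to a bootstrap sample drawn from $\hat G$. By Markov's inequality, the $\mathcal C$-measurable event

$$\Omega_n=\{\|\hat G^W-G\|\le n^{-1/5}\}$$

has probability $1-O(n^{-6/5})$.

Take $n$ so large that $n^{-1/5}\le\gamma/2$. On $\Omega_n$ we have $\hat g_t\ge\gamma/2$ wherever $f_t=1$. Therefore

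$$\|h_i\|\le1/\gamma,\qquad\|\hat h_i\|\le2/\gamma,\qquad\|\hat h_i-h_i\|\le\delta_n:=2\gamma^{-2}n^{-1/5}, \tag{A1}$$

and the right side of (9) equals $\theta(t)$. Thus on $\Omega_n$ we have the exact identity

$$Z_n^W:=n^{1/2}(\hat\theta^W-\theta)=n^{-1/2}\sum_{i=1}^nW_i\{\hat h_i-E(\hat h_i\mid\mathcal C)\}. \tag{A2}$$

Its terms are independent and centered given $\mathcal C$. We write $Z_n$ for the case $W\equiv1$.

*Step 1: Consistency.* Lemma 2, applied to (A2) given $\mathcal C$, yields

$$E\{\|\hat\theta-\theta\|^4I(\Omega_n)\}\le K(4/\gamma)^4n^{-2}.$$

Both this bound and $\Pr(\Omega_n^c)$ are summable. The Borel–Cantelli lemma gives (i).

*Step 2: A fixed time.* Replacing $\hat h_i$ by $h_i$ in (A2) turns the expression in braces into $\psi_i$. At a fixed $t$, the resulting error has conditional mean zero. By (A1), its conditional variance is at most $\delta_n^2\,n^{-1}\sum_iW_i^2$, whose expectation is at most $2\delta_n^2$. Hence

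$$Z_n^W(t)=n^{-1/2}\sum_{i=1}^nW_i\psi_i(t)+o_p(1). \tag{A3}$$

*Step 3: Approximation on a grid.* For a grid $0=t_0<\dots<t_m=\tau$, let $\Pi z$ equal $z(t_{r-1})$ on $[t_{r-1},t_r)$ and $z(\tau)$ at $\tau$. Let $v_{ir}$ be the variation of $h_i$ on $[t_{r-1},t_r)$, so that $\sum_rv_{ir}\le2/\gamma$.

The expected variation of $h_1$ on $[0,t]$ is bounded, nondecreasing and right-continuous in $t$. Given $\eta>0$, we can therefore choose the grid so that $Ev_{1r}\le\eta$ for every $r$. Then

$$\sum_r(Ev_{1r}^2)^2\le(2/\gamma)^2\sum_r(Ev_{1r})^2\le(2/\gamma)^3\eta.$$

On $\Omega_n$, the oscillation of $\hat h_i$ on the $r$th cell is at most $v_{ir}+2\delta_n$. Its variation there is thus at most $u_{ir}=2v_{ir}+4\delta_n$. Apply Lemma 2, given $\mathcal C$, to the increments of (A2) on each cell, and add over the cells:

$$E\{\|Z_n^W-\Pi Z_n^W\|^4I(\Omega_n)\}\le K\sum_rE\Big(n^{-1}\sum_iW_i^2u_{ir}^2\Big)^2\le15K\sum_rE\Big(n^{-1}\sum_iu_{ir}^2\Big)^2.$$

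The second inequality holds because the $u_{ir}$ are independent of $W$ and $EW_i^2W_l^2\le15$. For each $r$ the $v_{ir}$ are bounded and i.i.d. By the law of large numbers, the right side tends to $240K\sum_r(Ev_{1r}^2)^2\le240K(2/\gamma)^3\eta$.

So for every $\varepsilon>0$ there is a grid, the same for both kinds of $W$, such that

$$\limsup_n E\big(\|Z_n^W-\Pi Z_n^W\|\wedge1\big)<\varepsilon. \tag{A4}$$

*Step 4: Passage to the limit.* By (A3) and the multivariate central limit theorem, the finite-dimensional distributions of $Z_n$ converge to centered normal laws with the covariances of $\psi_1$. Finite-dimensional convergence together with (A4) is the standard criterion for weak convergence to a tight limit (van der Vaart, 1998, Theorem 18.14). This proves (ii).

Now let $W$ be multinomial and put $D_n=n^{1/2}(\hat\theta^*-\hat\theta)=Z_n^W-Z_n$. By (A3),

$$D_n(t)=n^{-1/2}\sum_i(W_i-1)\psi_i(t)+o_p(1).$$

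We use the bootstrap theorem for a sample mean: for i.i.d. square-integrable vectors $V_i$, the conditional law of $n^{-1/2}\sum_i(W_i-1)V_i$ converges weakly to $N(0,\operatorname{Cov}V_1)$, almost surely (Bickel & Freedman, 1981; van der Vaart, 1998, Theorem 23.4).

For the grid in (A4) and any $\varphi\in BL_1$,

$$\begin{aligned}|E_W\varphi(D_n)-E\varphi(Z)|\le{}&|E_W\varphi(\Pi D_n)-E\varphi(\Pi Z)|\\&+2E_W(\|D_n-\Pi D_n\|\wedge1)+2E(\|Z-\Pi Z\|\wedge1).\end{aligned}$$

The first term involves only the grid points, so by the quoted theorem it tends to zero in probability, uniformly in $\varphi$. By (A4), the second has expectation below $4\varepsilon$ for large $n$. By (A4) and (ii), the third is at most $2\varepsilon$. Since $\varepsilon$ is arbitrary, (iii) follows.

The conditional limit of $D_n$ is nonrandom, so the finite-dimensional distributions of $Z_n^W=Z_n+D_n$ converge to those of a sum of two independent copies of $Z$. By (A4), $Z_n^W$ also converges weakly, unconditionally, to a tight limit.

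For finitely many averages, choose a grid for each and apply Step 4 to the vector. ∎

### Appendix A.3 Proof for Asymptotic Properties of $\hat S_a$, $\hat S_c$ and $\hat\Lambda_k$

We use three facts from van der Vaart & Wellner (1996). Here $M<\infty$, and "differentiable" means Hadamard differentiable with a bounded linear derivative on the whole space.

1. The map $(A,B)\mapsto\int_{(0,\cdot]}A(du)/B(u-)$, on the domain where $\int|dA|\le M$ and $\inf_{0<u\le\tau}B(u-)\ge1/M$, is differentiable wherever $B$ has bounded variation (Lemma 3.9.17 and Example 3.9.19).
2. The product integral $A\mapsto\prod_{(0,\cdot]}(1-dA)$ is differentiable on the domain where $\int|dA|\le M$ (Lemma 3.9.30).
3. Suppose $\Phi$ is differentiable at $\theta$, $\theta_n$ lies in its domain, and $n^{1/2}(\theta_n-\theta)$ converges weakly to a tight limit. Then $n^{1/2}\{\Phi(\theta_n)-\Phi(\theta)\}=\Phi'\{n^{1/2}(\theta_n-\theta)\}+o_p(1)$ (Theorem 3.9.4).

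Each remaining estimator, or any finite vector of estimators, is $\Phi(\hat\theta)$. Here $\hat\theta$ is a vector of IPCW averages, and $\Phi$ is composed of affine maps and the two maps above. The target is $\Phi(\theta)$, by (3) and the identities $S=1-F_1-F_2=\prod(1-d\Lambda_1-d\Lambda_2)$.

All the integrators are nondecreasing, so their variation is their value at $\tau$. By Appendix A.2 and (R2), for large enough $M$ the arguments lie in the stated domains eventually almost surely. Their bootstrap versions do so with probability tending to one. The chain rule shows that $\Phi$ is differentiable at $\theta$. It is therefore continuous there, which gives (i).

Fact 3 applied to $\hat\theta$ gives (ii), with the Gaussian limit $\Phi'(Z)$. Applying it also to $\hat\theta^*$ and subtracting, we get

$$n^{1/2}\{\Phi(\hat\theta^*)-\Phi(\hat\theta)\}=\Phi'(D_n)+o_p(1).$$

Since $\Phi'$ is Lipschitz, (iii) carries over from $D_n$. This completes the proof of Theorem 1. ∎

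## Appendix B Proof of Theorem 2

### Appendix B.1 Two Bounds in the Tail of the Censoring Distribution

Define

$$L_n=\sup\{G(y)/\hat G^W(y):\hat G^W(y)>0\},\qquad\rho_n=G\big(\max\{C_i:W_i>0\}\big).$$

We claim that

$$L_n=O_p(1),\qquad E\rho_n\le2/n, \tag{B1}$$

and that $L_n=O(\log n)$ almost surely when $W\equiv1$. Such ratio bounds are classical (Shorack & Wellner, 1978), and we include a proof.

By the quantile transformation, we may take independent uniform variables $U_i$ such that $C_i>y$ exactly when $U_i<G(y)$. Let $W\equiv1$ and $\ell\ge4$. If $L_n>\ell$, then for some integer $r$ with $1\le r<n/\ell$, at most $r$ of the $U_i$ lie below $\ell r/n$. If $N_r$ denotes this binomial count, then $\Pr(N_r\le r)\le e^rEe^{-N_r}\le e^{r(1-\ell/2)}$. Summing over $r$ gives

$$\Pr(L_n>\ell)\le2e^{1-\ell/2}\quad\text{for every }G.$$

Taking $\ell=4\log n$ gives the almost sure bound. For multinomial $W$, apply the displayed inequality to each factor of $(G/\hat G)(\hat G/\hat G^W)$.

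Next, $G(C_i)\le U_i$, so $\rho_n\le\min\{U_i:W_i>0\}$. If $N$ of the $W_i$ are positive, then $E(\rho_n\mid W)\le1/N$. By the Cauchy–Schwarz inequality, $1/N\le n^{-2}\sum_iW_i^2$. This proves (B1).

### Appendix B.2 Truncation

Almost surely no $C_i$ lies in an upper half-line of probability zero. So replacing $f_t$ by $f_tI(g_t>0)$ changes no estimator. For $\gamma>0$, split this indicator as

$$f_tI(g_t>\gamma)+f_tI(0<g_t\le\gamma).$$

Both parts are right-continuous interval indicators, because $g_t$ is nonincreasing and right-continuous in $t$. The quantities $h_i$, $\hat h_i$, $\psi_i$, $\theta$, $\hat\theta^W$ and $Z_n^W$ are linear in $f$, so they split in the same way.

The first part satisfies (R1). Mark the second by a superscript $\circ$. Every nonzero value of $h_i^\circ$ is at least $1/\gamma$, so dominated convergence gives

$$\kappa(\gamma):=E\|h_1^\circ\|^2\le E\{\|h_1\|^2I(\|h_1\|\ge1/\gamma)\}\to0\quad\text{as }\gamma\to0.$$

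*Weak convergence and bootstrap.* Since $\hat h_i^\circ\le L_nh_i^\circ$, Lemmas 1 and 2 give

$$E\big\{\|Z_n^{W\circ}-E(Z_n^{W\circ}\mid\mathcal C)\|^2\,\big|\,\mathcal C\big\}\le4KL_n^2\cdot n^{-1}\sum_iW_i^2E(\|h_i^\circ\|^2\mid C_i).$$

The last average has expectation at most $2\kappa(\gamma)$. Also, $\hat g_t(x)=0$ implies $g_t(x)\le\rho_n$. Hence (9) gives, for every $t$,

$$|E\{Z_n^{W\circ}(t)\mid\mathcal C\}|=n^{1/2}\int f_t^\circ I(\hat g_t=0)\,d\mu\le n^{1/2}\rho_n\int\frac{f_t^\circ}{g_t}\,d\mu\le n^{1/2}\rho_n\kappa(\gamma).$$

With (B1), these bounds show that

$$\lim_{\gamma\to0}\limsup_nE(\|Z_n^{W\circ}\|\wedge1)=0.$$

Moreover, $n^{-1/2}\sum_iW_i\psi_i^\circ(t)$ has second moment at most $2\kappa(\gamma)$. So (A3) and (A4) pass from the first part to the whole average. Step 4 used only these two statements and the square integrability of $\psi_1(t)$, and it gives (ii) and (iii).

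*Consistency.* Let $W\equiv1$ and work on $\Omega_n$. Where $g_t\ge2n^{-1/5}$, we have $\hat h_i^\circ\le2h_i^\circ\le2\gamma(h_i^\circ)^2$. Elsewhere, $\hat h_i^\circ\le L_nh_i^\circ\le2L_nn^{-1/5}(h_i^\circ)^2$. Therefore

$$\|\hat\theta^\circ\|\le2(\gamma+L_nn^{-1/5})\,n^{-1}\sum_i\|h_i\|^2,\qquad\|\theta^\circ\|\le\gamma E\|h_1\|^2.$$

Combining this with the strong law and with Step 1 for the first part, we get $\limsup_n\|\hat\theta-\theta\|\le3\gamma E\|h_1\|^2$ almost surely. Letting $\gamma\to0$ along a sequence proves (i).

Finally, the targets (8) of (5), (6b) and (6d) are monotone in $t$, and the target of each denominator is positive at $\tau-$. Appendix A.3 therefore applies to the estimators built from them. ∎
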